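\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amssymb,amsthm}
\usepackage[centertags]{amsmath}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bI}{\bm{I}}

\begin{document}

\begin{center}
{\bf\large Worst-Case Sample Size for Testing Granger Causality in\\
Gaussian Vector Autoregressive Models With Measurement Errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
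This paper studies how many observations are needed, in the worst case, to test Granger causality in a stationary Gaussian vector autoregression of order $r$ observed in Gaussian white noise. The dimension is fixed, and the noise covariance matrix is fixed, known and positive definite. The latent spectral density is bounded above, the latent covariance matrix is bounded below, and the log ratio of the generalized variances of the process and its innovations is at most $\Lambda$. We show that detecting a Geweke causality measure $\eps$ takes $\eps^{-1}\exp\{(1+o(1))\sqrt{8\Lambda r}\}$ observations as $r\to\infty$ and $\eps\to0$. For each fixed $\eps<\Lambda$ it takes $\exp\{\Theta(\sqrt r)\}$. Without the noise, polynomially many suffice. The lower bound comes from an explicit pair of bivariate models, and a minimum distance test attains the exponent. Against local alternatives, the Wald test of Patriota, Sato and Blas Achic has an exponent of at least $(4-o(1))\sqrt{\Lambda r}$. The constant $4$ can therefore be lowered to $2\sqrt2$, and no further.
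\end{abstract}

\section{\protect\centering INTRODUCTION}

Vector autoregressive (VAR) models are a standard tool for studying directed relationships among time series in economics, genetics and neuroscience. Much of their appeal comes from Granger causality \citep{granger}, which they reduce to a linear hypothesis on the coefficients. In experimental work, however, the series are recorded with error, and such errors can create causal relations that the underlying variables do not have \citep{newbold}.

\cite{patriota} dealt with this difficulty by assuming that the covariance matrix of the errors is known. They corrected the least squares estimator in closed form and derived a Wald test from it. Their theory keeps the model fixed and lets the sample grow, so that the errors cost only a constant factor in the sample size. We ask how large this factor can be, and how much of it a better test could remove. Both answers depend mainly on the lag order.

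We begin by fixing the model. Let $\bm z_t$ be a $(p\times1)$ stationary process with mean zero that follows the stable VAR($r$) model
\begin{equation}\label{var}
\bm z_t=\bB_1\bm z_{t-1}+\ldots+\bB_r\bm z_{t-r}+\bm q_t=\bB\bm z^*_{t-1}+\bm q_t ,
\end{equation}
where $\bB=(\bB_1\ \ldots\ \bB_r)$, $\bm z^*_{t-1}=(\bm z_{t-1}^\top,\ldots,\bm z_{t-r}^\top)^\top$, and the $\bm q_t$ are independent $\mathcal N(\bm0,\bS)$ with $\bS$ positive definite. Stability means that $\bm A(\zeta)=\bI-\sum_j\bB_j\zeta^j$ is nonsingular for $|\zeta|\le1$. Write $\theta=(\bB,\bS)$, $\bg(h)=\E(\bm z_t\bm z_{t-h}^\top)$ and $\bG=\Cov(\bm z^*_{t-1})$. The spectral density is
\[
\bm f(\omega)=\sum_h\bg(h)e^{ih\omega}=\bm A(e^{i\omega})^{-1}\bS\{\bm A(e^{i\omega})^{-1}\}^{\mathsf H},
\]
where $\mathsf H$ denotes the conjugate transpose. We write $\av{u}=(2\pi)^{-1}\int_{-\pi}^{\pi}u(\omega)\,d\omega$, with polynomials evaluated at $e^{i\omega}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order.

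Split $\bm z_t$ into two nonempty blocks $\bm x_t$ and $\bm y_t$. The hypothesis that $\bm x$ does not Granger-cause $\bm y$ is
\[
H_0:\ \bB_{j,yx}=\bm0,\qquad j=1,\ldots,r .
\]
Departures from it are measured as in \cite{geweke}, by
\[
F(\theta)=\log\det\bm\Omega-\log\det\bS_{yy},
\]
where $\bm\Omega$ is the error covariance matrix for predicting $\bm y_t$ from its own infinite past. This measure is zero under $H_0$ and positive otherwise.

The data are not the $\bm z_t$ but
\begin{equation}\label{erro}
\bm Z_t=\bm z_t+\bm e_t,\qquad t=1,\ldots,n,
\end{equation}
where the $\bm e_t$ are independent $\mathcal N(\bm0,\bS_e)$, independent of the latent process, and $\bS_e$ is known. Its smallest eigenvalue is denoted by $\sigma^2$.

The problem would be hard for uninteresting reasons if the signal could be arbitrarily weak, arbitrarily persistent or almost deterministic. To exclude these cases, fix $K>1$ and $\Lambda>0$, and let $\Theta_r$ be the set of models (\ref{var}) with
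\begin{equation}\label{class}
\bg(0)\succeq K^{-1}\bI,\qquad \bm f(\omega)\preceq K\bI\ \mbox{ for all }\omega,\qquad
\mathcal I(\theta):=\log\frac{\det\bg(0)}{\det\bS}\le\Lambda .
\end{equation}
We call $\mathcal I(\theta)$ the predictability. It is twice the mutual information between $\bm z_t$ and its past, and for a single series it equals $-\log(1-R^2)$. One always has $F\le\mathcal I$ (Proposition \ref{P1}).

Fix $\alpha\in(0,1/2)$. Let $N(r,\eps)$ be the smallest $n$ for which some test has rejection probability at most $\alpha$ at every $\theta\in\Theta_r$ satisfying $H_0$, and at least $1-\alpha$ at every $\theta\in\Theta_r$ with $F(\theta)\ge\eps$. Our main result is that, for every fixed positive definite $\bS_e$,
\begin{equation}\label{main}
N(r,\eps)=\frac1\eps\exp\big\{(1+o(1))\sqrt{8\Lambda r}\big\}
\end{equation}
as $r\to\infty$ and $\eps\to0$, at any relative speed. Throughout, $C$ denotes a constant that depends only on $p$, $K$, $\Lambda$, $\bS_e$ and $\alpha$, and may change between appearances.

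The remaining sections are arranged as follows. Section 2 reviews earlier work and states the lower bound, the upper bound and the error-free comparison. Section 3 describes the models behind the lower bound and gives a numerical instance. Section 4 treats the Wald test and Section 5 concludes. The proofs are collected in the Appendix.

\section{\protect\centering SAMPLE SIZE WITH MEASUREMENT ERRORS}

Autoregressions observed in noise have been studied for a long time. \cite{pagano} gave an asymptotically efficient estimator for a single series of fixed order. \cite{nalatore} used the Kalman filter and the EM algorithm to reduce the effect of noise on Granger causality. \cite{anderson} described when noise distorts causal relations, and proved that a small noise-to-signal ratio gives a small distortion. \cite{barnett} observed that filtering, which leaves $F$ unchanged in theory, raises the model order and damages inference in practice. These studies do not give minimax sample sizes.

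Finite-sample theory is available for first-order models. \cite{dalle} obtained nearly matching minimax bounds for a sparse VAR(1) that is subsampled and observed in noise, and left higher orders for future work. \cite{lyu} developed tests for a high-dimensional VAR(1) with measurement error. In system identification, \cite{tsiamis} showed that learning the matrices of a poorly excited system may take exponentially many observations in the state dimension. \cite{bakshi} gave upper and lower bounds in terms of the conditioning of the observability and controllability matrices. Our problem differs in that the innovations are well conditioned and the task is easy when there is no noise. We know of no earlier result that gives its order of difficulty in $r$.

Besides testing, we consider estimation of $\bB$. The loss of a matrix $\bB'$ is the excess mean square error for predicting the latent process,
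\[
\ell(\bB',\theta)=\tr\{(\bB'-\bB)\bG(\bB'-\bB)^\top\}.
\]
Theorem \ref{T1} gives limits for all procedures, and Theorem \ref{T2} shows that its exponent is attained.

\begin{theorem}\label{T1}
Consider (\ref{var})--(\ref{class}) with $\bS_e$ positive definite, and let $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] There are $\eps_0>0$ and $r_0$ such that, for $r\ge r_0$ and $0<\eps\le\eps_0$,
\[
N(r,\eps)\ge\eps^{-1}\exp\{(1-\delta)\sqrt{8\Lambda r}\}.
\]
\item[(b)] For each $\eps\in(0,\Lambda)$, \ $\liminf_{r\to\infty}r^{-1/2}\log N(r,\eps)>0$.
\item[(c)] With $\eps_0$ and $r_0$ as in (a), for $r\ge r_0$, every $n$ and every estimator $\bB'$,
\[
\sup_{\theta\in\Theta_r}\E\,\ell(\bB',\theta)\ge\frac{1}{8Ke^{\Lambda}}
\min\big[\eps_0,\ n^{-1}\exp\{(1-\delta)\sqrt{8\Lambda r}\}\big].
\]
\end{itemize}
\end{theorem}

Theorem \ref{T1} is proved in Appendix \ref{A1}. The proof compares just two models, so the bounds persist when the statistician is told both candidates. Since $F\le\Lambda$ on $\Theta_r$, part (b) covers causal effects of nearly the largest possible size.

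For the upper bound we match autocovariances up to a lag $m\ge r$. Using more lags than the model order is a familiar device in spectral estimation \citep{cadzow}. Put
\[
\widehat\bg(h)=\frac1{n-h}\sum_{t=h+1}^n\bm Z_t\bm Z_{t-h}^\top-1_{\{h=0\}}\bS_e,\qquad \widehat\bg(-h)=\widehat\bg(h)^\top\qquad(h\ge0),
\]
and
\[
R(\theta)=\sum_{|h|\le m}\|\widehat\bg(h)-\bg_\theta(h)\|_F^2 .
\]
Let $\widetilde\theta=(\widetilde\bB,\widetilde\bS)$ be the first point of a fixed dense sequence in $\Theta_r$ at which $R$ is within $1/n$ of its infimum over $\Theta_r$. The proposed test rejects $H_0$ when
\begin{equation}\label{test}
\inf\{R(\theta):\theta\in\Theta_r\mbox{ satisfies }H_0\}>R_n:=\frac{12p^2(K+\|\bS_e\|)^2m}{\alpha n}.
\end{equation}

\begin{theorem}\label{T2}
Consider (\ref{var})--(\ref{class}). Let $r\ge1$, $m=\lceil(4\Lambda+20)r^{3/2}\rceil$ and $n\ge2m$. Then
\[
\sup_{\theta\in\Theta_r}\E\,\ell(\widetilde\bB,\theta)\le Cr^4n^{-1}\exp\sqrt{8\Lambda r}.
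\]
The test (\ref{test}) has level $\alpha$ on $\Theta_r$, and its power is at least $1-\alpha$ at every $\theta\in\Theta_r$ with
\[
F(\theta)\ge Cr^4n^{-1}\exp\sqrt{8\Lambda r}.
\]
If instead $m=r$, the same statements hold with $4\sqrt{\Lambda r}$ in place of $\sqrt{8\Lambda r}$.
\end{theorem}

Theorem \ref{T2} is proved in Appendix \ref{A2}. It gives $N(r,\eps)\le Cr^4\eps^{-1}\exp\sqrt{8\Lambda r}$ for $\eps\le\Lambda$, and with Theorem \ref{T1}(a) this proves (\ref{main}). With Theorem \ref{T1}(b), it shows that $\log N(r,\eps)$ has exact order $\sqrt r$ for each fixed $\eps<\Lambda$. Notice that the leading term of the exponent in (\ref{main}) does not involve $p$, $K$ or the size of the noise.

The next result confirms that this growth is caused by the measurement errors. Its proof, in Appendix \ref{A3}, is a standard least squares argument.

\begin{theorem}\label{T3}
Consider (\ref{var})--(\ref{class}) with $\bS_e=\bm0$. For $r\ge1$ and $0<\eps\le\Lambda$,
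\[
N(r,\eps)\le Cr^{3/2}\eps^{-1}\log(2+1/\eps).
\]
\end{theorem}

\section{\protect\centering EXAMPLE}\label{ex}

In this section we construct two models with different causal structures and almost the same spectral density. We take $p=2$. For larger $p$, one appends independent standard white noises to the two blocks, which changes neither $F$ nor $\mathcal I$.

Call a real polynomial \emph{stable} if it is positive at $0$ and has no zero in the closed unit disc. By the Fej\'er--Riesz theorem, a positive even trigonometric polynomial is the squared modulus of a stable polynomial of the same degree. Let $c(\zeta)=\sum_jc_j\zeta^j$ be stable of degree $s$. For $\eta\ge0$ and an integer $k\ge1$, let $d(\zeta)=\sum_jd_j\zeta^j$ be the stable polynomial with
\[
|d|^2=1+\tau^k,\qquad \tau=\eta|c|^2 .
\]
Let $x_t$ and $\xi_t$ be independent standard Gaussian white noises, let $0<\rho\le1$, and let $L$ be the lag operator. The model $\theta_\eta$ is defined by
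\begin{equation}\label{pair}
d(L)\{c(L)y_t-\rho x_t\}=\xi_t .
\end{equation}
This is a stable VAR of order at most $(k+1)s$, with innovations $x_t$ and $\rho x_t/c_0+\xi_t/(c_0d_0)$. When $\eta=0$ we have $d=1$, so no lag of $x$ enters the equation for $y$, and $\theta_0$ satisfies $H_0$. Its innovations are correlated, as they are in the simulations of \cite{patriota}.

The spectral density $\bm f_\eta$ has entries
\[
f_{xx}=1,\qquad f_{yx}=\rho/c,\qquad f_{yy}=(\rho^2+|d|^{-2})/|c|^2 .
\]
Only the last depends on $\eta$. Let $\bm U$ be the matrix with a one in the diagonal position of $y$ and zeros elsewhere. Since $\tau^k/(1+\tau^k)\le\tau$,
\begin{equation}\label{close}
\bm0\preceq\bm f_0-\bm f_\eta=\frac{\tau^k}{(1+\tau^k)|c|^2}\,\bm U\preceq\eta\,\bm U .
\end{equation}

Put $\kappa=\av{\log|d|^2}$. Jensen's formula gives $\log d_0^2=\kappa$ and $\log c_0^2=\av{\log|c|^2}$. Hence $\bS_{yy}=(\rho^2+e^{-\kappa})/c_0^2$ and $\det\bS=e^{-\kappa}/c_0^2$. By Kolmogorov's formula, $\log\Omega=\av{\log f_{yy}}$. Therefore
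\begin{align}
F(\theta_\eta)&=\av{\log(\rho^2+|d|^{-2})}-\log(\rho^2+e^{-\kappa}),\label{Fex}\\
\mathcal I(\theta_\eta)&=\log\det\bg(0)+\av{\log|c|^2}+\kappa .\label{Iex}
\end{align}

By (\ref{close}) and Proposition \ref{P2} below, the total variation distance between the laws of the noisy data under $\theta_0$ and $\theta_\eta$ satisfies
\begin{equation}\label{tv}
\TV^2\le\frac{n\eta^2}{8\sigma^4}.
\end{equation}
A test with both error probabilities at most $\alpha$ requires $\TV\ge1-2\alpha$, and so
\begin{equation}\label{nlow}
n\ge8(1-2\alpha)^2\sigma^4\eta^{-2}.
\end{equation}

The effect appears at moderate orders. Take $c(\zeta)=(2-\zeta)^5$, $\rho=k=1$ and $\eta=5^{-5}$. Then $y$ is the output of a smoothing filter, $\theta_\eta$ is a VAR(10), and numerical evaluation of (\ref{Fex}) gives $F\approx0.11$. The variance of $y$ is about $0.195$. With $\bS_e=0.025\,\bI$, the error standard deviation is about 34\% of that of the observed $y$, close to the level in the functional magnetic resonance data of \cite{patriota}. At their length $n=200$, (\ref{tv}) shows that no test of level 5\% has power above 12\%. By (\ref{nlow}), power 95\% requires more than $39{,}000$ observations.

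The exponent in (\ref{main}) can be read from this construction. If $|c|\ge1$ and $\av{\log|c|^2}$ is close to $\Lambda$, then $\max|c|^2$ can reach about $\exp(2\sqrt{\Lambda s})$. The spectrum of $y$ then has a narrow and deep valley. Causality appears once $\eta$ exceeds the floor of that valley. With $k=1$, half of the lags go to $c$ and half to $d$, so $\eta^{-2}$ is about $\exp(4\sqrt{\Lambda r/2})=\exp\sqrt{8\Lambda r}$.

\section{\protect\centering APPLICATION TO THE WALD TEST}

The estimator of \cite{patriota} is
\begin{equation}\label{Bhat}
\widehat\bB=\big[(\bm S_{\bm Z^*_{t-1}}-\bI_r\otimes\bS_e)^{-1}\bm S_{\bm Z^*_{t-1}\bm Z_t}\big]^\top,
\end{equation}
where $\bm S_{\bm Z^*_{t-1}}$ is the sample covariance matrix of the $r$ stacked lags of the data, and $\bm S_{\bm Z^*_{t-1}\bm Z_t}$ is their sample covariance with $\bm Z_t$. Let $\widehat{\bm b}$ collect the entries of $\widehat\bB$ that $H_0$ sets to zero. By a \emph{Wald-type test} we mean one that rejects when
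\[
n\,\widehat{\bm b}^\top\widehat{\bm M}\,\widehat{\bm b}>\chi ,
\]
where $\chi>0$ is fixed and $\widehat{\bm M}$ converges in probability to a constant matrix under each null model. The usual choice of $\widehat{\bm M}$ is the inverse of an estimated asymptotic covariance matrix. The following result holds for every choice.

\begin{theorem}\label{T4}
Consider (\ref{var})--(\ref{class}) with $\bS_e$ positive definite, and let $\delta\in(0,1)$. For each sufficiently large $r$ there are $\theta_0\in\Theta_r$ satisfying $H_0$ and a sequence $\vartheta_n\in\Theta_r$ such that
\[
\liminf_{n\to\infty}nF(\vartheta_n)\ge\exp\{4(1-\delta)\sqrt{\Lambda r}\}
\]
and, for every Wald-type test,
\[
\limsup_{n\to\infty}\big|\Pr\nolimits_{\vartheta_n}(\mbox{reject})-\Pr\nolimits_{\theta_0}(\mbox{reject})\big|\le1/r .
\]
\end{theorem}

Theorem \ref{T4} is proved in Appendix \ref{A4}. If $4(1-\delta)>\sqrt8$ and $r$ is large, Theorem \ref{T2} shows that the test (\ref{test}) eventually has power at least $1-\alpha$ along the same sequence. Thus the worst-case value of $nF$ needed for detection is larger for the Wald test by a factor of at least $\exp\{(4-2\sqrt2-o(1))\sqrt{\Lambda r}\}$.

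The loss arises because (\ref{Bhat}) uses autocovariances only up to lag $r$. An alternative can escape it by being close to the null model at those lags alone, and almost all $r$ coefficients can then be spent on deepening the valley. The same exponent $4\sqrt{\Lambda r}$ appears in Theorem \ref{T2} when $m=r$.

\section{\protect\centering CONCLUSION}

Knowing the covariance matrix of the measurement errors makes Granger causality identifiable, but it does not keep the sample size polynomial in the lag order. Over the Gaussian class (\ref{class}), with fixed positive definite noise covariance, the worst-case cost of detecting a small causal effect $\eps$ is $\eps^{-1}\exp\{(2\sqrt2+o(1))\sqrt{\Lambda r}\}$. Against local alternatives, the bias-corrected Wald test has a constant of at least $4$ in place of $2\sqrt2$.

Some questions remain. For fixed $\eps$ we have found the order of $\log N(r,\eps)$ but not its constant. We have not tried to optimize the factor $r^4$. Finally, the test (\ref{test}) uses $K$ and $\Lambda$ and requires a nonconvex minimization. We do not know whether a closed-form procedure can attain the optimal exponent.

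\appendix

\section{\protect\centering PROOF OF THEOREMS}

\subsection{Proof of Theorem \ref{T1}}\label{A1}

We first record two general comparisons. We then choose the polynomial $c$, check that the models (\ref{pair}) belong to $\Theta_r$, and bound their causality measure from below.

For $\theta\in\Theta_r$, the eigenvalues of $\bg(0)^{-1}\bS$ lie in $(0,1]$ and have product at least $e^{-\Lambda}$. Thus
\begin{equation}\label{sig}
e^{-\Lambda}K^{-1}\bI\preceq\bS\preceq\bg(0)\preceq K\bI .
\end{equation}
Write $\bm P=\bm f^{-1}=\bm A^{\mathsf H}\bS^{-1}\bm A$. This is a matrix trigonometric polynomial of degree at most $r$. With primes marking the quantities of a second model $\theta'$, put
\[
J(\theta,\theta')=\av{\tr\{(\bm P'-\bm P)(\bm f-\bm f')\}} .
\]

\begin{proposition}\label{P1}
For $\theta,\theta'\in\Theta_r$ we have $\ell(\bB',\theta)\le KJ(\theta,\theta')$ and $F(\theta)\le\mathcal I(\theta)$. If $\theta'$ satisfies $H_0$, then also
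\[
F(\theta)\le J(\theta,\theta')\qquad\mbox{and}\qquad F(\theta)\le Ke^\Lambda\ell(\bB',\theta).
\]
\end{proposition}

\noindent{\bf Proof:} Let $H(\theta,\theta')=\av{\tr(\bm P'\bm f)-p-\log\det(\bm P'\bm f)}$. Then $H\ge0$ and $J=H(\theta,\theta')+H(\theta',\theta)$. Under $\theta$, the residual $\bm z_t-\bB'\bm z^*_{t-1}$ has covariance matrix
\[
\bm V=\bS+(\bB'-\bB)\bG(\bB'-\bB)^\top .
\]
We have $\av{\tr(\bm P'\bm f)}=\tr(\bS'^{-1}\bm V)$, and stability gives $\av{\log\det\bm f}=\log\det\bS$. Hence
\[
J\ge H(\theta,\theta')=\tr(\bS'^{-1}\bm V)-p-\log\det(\bS'^{-1}\bS).
\]
Now $\tr\bm X-p\ge\log\det\bm X$ when $\bm X$ has positive eigenvalues. Taking $\bm X=\bS'^{-1}\bS$ gives $J\ge\tr\{\bS'^{-1}(\bm V-\bS)\}\ge\ell(\bB',\theta)/K$. Taking $\bm X=\bS'^{-1}\bm V$ gives $J\ge\log(\det\bm V/\det\bS)$.

Suppose that $\bB'$ satisfies $H_0$. The $y$ block of the residual is then the error of a predictor that uses only the past of $\bm y$, so $\bm V_{yy}\succeq\bm\Omega$. Schur complements are monotone and $\bm V\succeq\bS$, so $\det\bm V/\det\bm V_{yy}\ge\det\bS/\det\bS_{yy}$. Therefore
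\[
F(\theta)\le\log\frac{\det\bm V}{\det\bS}\le\tr\{\bS^{-1}(\bm V-\bS)\}\le Ke^\Lambda\ell(\bB',\theta).
\]
This proves both displayed claims. The choice $\bB'=\bm0$ has $\bm V=\bg(0)$ and gives $F\le\mathcal I$. \hfill$\Box$

\begin{proposition}\label{P2}
Suppose that two centered stationary Gaussian latent processes satisfy $\av{\|\bm f-\bm f'\|_F^2}\le\eta^2$, and that $\sigma^2>0$. Then the two Kullback--Leibler divergences between the laws of the data (\ref{erro}) have sum at most $n\eta^2/(2\sigma^4)$, and (\ref{tv}) holds.
\end{proposition}

\noindent{\bf Proof:} Let $\bm W,\bm W'\succeq\sigma^2\bI$ be the covariance matrices of the stacked data, and put $\bm D=\bm W-\bm W'$. Parseval's identity gives $\|\bm D\|_F^2\le n\eta^2$. The sum of the divergences is
\[
\tfrac12\tr(\bm W^{-1}\bm D\bm W'^{-1}\bm D)\le\|\bm D\|_F^2/(2\sigma^4).
\]
By Pinsker's inequality, each divergence is at least $2\TV^2$. \hfill$\Box$

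\medskip
We choose $c$ from the Chebyshev polynomial of a circular arc. Extremal polynomials on arcs are classical in the prediction theory of spectra with a gap; see \cite{babayan} for a survey. Fix $\lambda>0$, put $a=2\sqrt{\lambda/s}$, and let $T_s$ be the Chebyshev polynomial of degree $s$. For large $s$, let $c$ be the stable polynomial with
\begin{equation}\label{cheb}
|c(e^{i\omega})|^2=1+\frac1s\,T_s\!\left(\frac{\cos(\omega/2)}{\cos(a/2)}\right)^{2}.
\end{equation}
Since $T_s^2$ is even, the right side is a polynomial of degree $s$ in $\cos\omega$, so $c$ has degree $s$. Limits in the next two propositions are as $s\to\infty$.

\begin{proposition}\label{P3}
We have $|c|\ge1$ on the unit circle, and $|c|^2\le1+1/s$ for $a\le|\omega|\le\pi$. Uniformly in $|u|\le1$,
\[
\log|c(e^{iau})|^2=2\sqrt{\lambda s}\sqrt{1-u^2}+O(\log s).
\]
Consequently $\av{\log|c|^2}\to\lambda$ and $\log\max|c|^2=2\sqrt{\lambda s}+O(\log s)$.
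\end{proposition}

\noindent{\bf Proof:} The first claims follow from (\ref{cheb}) and $|T_s|\le1$ on $[-1,1]$. For $|u|\le1$, write
\[
\cosh\varphi=\frac{\cos(au/2)}{\cos(a/2)}=1+\frac{a^2(1-u^2)}8+O(a^4),\qquad\varphi\ge0 .
\]
Then $\varphi^2=a^2(1-u^2)/4+O(a^4)$, so $\varphi=(a/2)\sqrt{1-u^2}+O(a^2)$. Since $T_s(\cosh\varphi)=\cosh(s\varphi)$, we get $\log|c|^2=2s\varphi+O(\log s)$, which is the stated expansion. Finally,
\[
\av{\log|c|^2}=\frac a{2\pi}\,2\sqrt{\lambda s}\int_{-1}^1\sqrt{1-u^2}\,du+o(1)=\lambda+o(1).
\]
This completes the proof. \hfill$\Box$

\medskip
For $0\le b\le1$ put $\mathcal A(b)=(2/\pi)\int_{-1}^1(\sqrt{1-u^2}-b)_+\,du$. This function decreases continuously and strictly from $1$ to $0$.

\begin{proposition}\label{P4}
Fix $\lambda>0$, $k\ge1$ and $b\in(0,1)$ with $\lambda\{1+k\mathcal A(b)\}<\Lambda$. In (\ref{pair}), take $c$ from (\ref{cheb}) and $\rho^2=1/s$. Put $\eta_*=\exp(-2b\sqrt{\lambda s})$.
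\begin{itemize}
\item[(i)] For large $s$, every $\theta_\eta$ with $0\le\eta\le\eta_*$ satisfies the inequalities (\ref{class}) strictly.
\item[(ii)] $F(\theta_{\eta_*})\to k\lambda\mathcal A(b)$.
\item[(iii)] Let $k=1$. For large $s$ and all $\iota\in(0,1]$, the value $\eta=\iota/\max|c|^2$ satisfies $\eta\le\iota\eta_*$ and $F(\theta_\eta)\ge\iota^2/s^3$.
\end{itemize}
\end{proposition}

\noindent{\bf Proof:} Outside the arc $|\omega|\le a$, both $|c|$ and $|d|$ tend to $1$, uniformly in $\omega$ and in $\eta\le\eta_*$. On the arc, for $\eta=\eta_*$, Proposition \ref{P3} gives
\[
\log|d(e^{iau})|^2=k(\log\tau)_++O(1)=2k\sqrt{\lambda s}\,(\sqrt{1-u^2}-b)_++O(\log s).
\]
Hence $\kappa\to k\lambda\mathcal A(b)$ for $\eta=\eta_*$, and $\kappa$ is smaller for smaller $\eta$.

(i) The map from $(x,\xi)$ to $(x,y)$ has a transfer function of norm at most $1+\rho$, because $|c|,|d|\ge1$. So $\bm f_\eta\preceq(1+\rho)^2\bI$. Moreover, $\bm f_\eta\to\bI$ uniformly outside an arc of vanishing length, so $\bg(0)\to\bI$. By (\ref{Iex}), $\mathcal I(\theta_\eta)\le\lambda\{1+k\mathcal A(b)\}+o(1)$. All these estimates are uniform in $\eta\le\eta_*$, and $K>1$.

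(ii) The function $\log(\rho^2+|d|^{-2})$ is $o(1)$ off the arc and $O(\log s)$ on it. The arc has length $O(s^{-1/2})$, so the first term of (\ref{Fex}) tends to zero. The remaining term $-\log(\rho^2+e^{-\kappa})$ tends to $k\lambda\mathcal A(b)$.

(iii) Since $b<1$, Proposition \ref{P3} gives $1/\max|c|^2\le\eta_*$ for large $s$. Regard $\omega$ as uniformly distributed, and put $X=\log(1+\tau)\in[0,\log2]$. Formula (\ref{Fex}) reads $F=\av{\phi(X)}-\phi(\av X)$, with $\phi(x)=\log(\rho^2+e^{-x})$. On $[0,\log2]$,
\[
\phi''(x)=\frac{\rho^2e^{-x}}{(\rho^2+e^{-x})^2}\ge\frac{\rho^2}8 ,
\]
and $x\mapsto e^x-1$ has Lipschitz constant $2$. Thus
\[
F\ge\frac{\rho^2}{16}\Var(X)\ge\frac{\rho^2}{64}\Var(\tau).
\]
The trigonometric polynomial $\tau$ has degree $s$, maximum $\iota$ and, for large $s$, minimum below $\iota/2$. The Cauchy--Schwarz inequality for its coefficients gives
\[
(\iota/4)^2\le\max|\tau-\av\tau|^2\le2s\Var(\tau).
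\]
So $F\ge\iota^2/(2048s^2)\ge\iota^2/s^3$ for large $s$. \hfill$\Box$

\medskip
We now prove the theorem. For (a), take $k=1$ and $s=\lfloor r/2\rfloor$. Choose $\lambda\in((1-\delta)^2\Lambda,\Lambda)$, and then $b$ so close to $1$ that
\[
b\sqrt\lambda>(1-\delta)\sqrt\Lambda\qquad\mbox{and}\qquad\lambda\{1+\mathcal A(b)\}<\Lambda .
\]
Put $\eps_0=\lambda\mathcal A(b)/2$. If $s^{-3}<\eps\le\eps_0$, take $\eta=\eta_*$. If $\eps\le s^{-3}$, take $\eta$ from Proposition \ref{P4}(iii) with $\iota^2=s^3\eps$. In both cases, for $r$ beyond a threshold that does not depend on $\eps$, we have $\theta_0,\theta_\eta\in\Theta_r$, $F(\theta_\eta)\ge\eps$ and
\begin{equation}\label{eta}
\eta^2\le s^3\eps\,\eta_*^2\le\frac{\eps}{r}\exp\{-(1-\delta)\sqrt{8\Lambda r}\}.
\end{equation}
Part (a) follows from (\ref{nlow}) for large $r$.

For (b), choose $k$ with $k\Lambda/(k+1)>\eps$, put $\lambda=\Lambda/(k+1)$, and choose $b\in(0,1)$ with $k\lambda\mathcal A(b)>\eps$. Take $s=\lfloor r/(k+1)\rfloor$. By Proposition \ref{P4}(i)--(ii) and (\ref{nlow}), for large $r$,
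\[
N(r,\eps)\ge8(1-2\alpha)^2\sigma^4\exp(4b\sqrt{\lambda s}).
\]

For (c), use the pair from (a), with $\eps$ equal to the minimum in the statement. By (\ref{tv}) and (\ref{eta}), $\TV\le1/2$ if $r_0$ is large. Let $\bB^0$ be the coefficient matrix of $\theta_0$. By (\ref{close}), the matrix $\bG$ of $\theta_0$ dominates that of $\theta_\eta$. So, for every $\bB'$,
\[
\ell(\bB',\theta_0)+\ell(\bB',\theta_\eta)\ge\tfrac12\ell(\bB^0,\theta_\eta)\ge\frac{\eps}{2Ke^\Lambda},
\]
where the last step uses Proposition \ref{P1}. Integrating against the minimum of the two densities, which has mass at least $1/2$, shows that the two risks have sum at least $\eps/(4Ke^\Lambda)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}\label{A2}

There are three steps. The first bounds a polynomial by its weighted norm. The second constructs a weight that offsets $\|\bm P\|$ and is comparable to a trigonometric polynomial of moderate degree. The third uses both to bound $J$ by the distance between finitely many autocovariances. The first step is the classical estimate through reflection coefficients, as used by \cite{cybenko} for inverses of Toeplitz matrices.

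\begin{proposition}\label{P5}
Let $w$ be continuous on the unit circle, with $0<w\le1$ and $-\av{\log w}\le S$. Every complex polynomial $u$ of degree at most $k$ satisfies
\[
\max_{|\zeta|\le1}|u(\zeta)|^2\le(k+1)\,e^{S+2\sqrt{kS}}\,\av{|u|^2w}.
\]
\end{proposition}

\noindent{\bf Proof:} Let $\Phi_j$ be the monic orthogonal polynomials for $w$, and put $n_j=\av{|\Phi_j|^2w}$. The Szeg\H{o} recursion \citep[Section 1.5]{simon} provides numbers $|a_j|<1$ such that, for $|\zeta|=1$,
\[
\Phi_{j+1}(\zeta)=\zeta\Phi_j(\zeta)-\overline{a_j}\,\zeta^j\overline{\Phi_j(\zeta)},\qquad n_{j+1}=(1-|a_j|^2)n_j .
\]
A monic polynomial has $\av{\log|\Phi_j|}\ge0$, so Jensen's inequality gives $n_j\ge e^{-S}$. Also $n_0\le1$. Hence $\sum_{j<k}|a_j|^2\le\log(n_0/n_k)\le S$. For $j\le k$, on the circle,
\[
|\Phi_j|\le\prod_{i<k}(1+|a_i|)\le e^{\sqrt{kS}} .
\]
Expand $u$ in the orthonormal basis $\Phi_j/\sqrt{n_j}$, and apply the Cauchy--Schwarz inequality and the maximum principle. \hfill$\Box$

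\medskip
From now on put $\Lambda_1=\Lambda+1/r$ and $M=\lceil(2\Lambda+8)r^{3/2}\rceil$.

\begin{proposition}\label{P6}
For each $\theta\in\Theta_r$ there are a continuous function $v$ and a trigonometric polynomial $\psi$ of degree at most $M$ such that
\[
0<v\le1,\qquad-\av{\log v}\le\Lambda_1,\qquad v\|\bm P\|\le Cr,\qquad v/4\le\psi\le9v/4 .
\]
Moreover, $\max\|\bm P\|\le e^{C\sqrt r}$.
\end{proposition}

\noindent{\bf Proof:} Let $\mu_1\le\ldots\le\mu_p$ be the eigenvalues of $\bg(0)^{-1}\bm f(\omega)$. We have $\av{\sum\mu_i}=p$ and $\av{\sum\log\mu_i}=-\mathcal I(\theta)$. Since $\mu-1-\log\mu\ge0$, it follows that
\[
\av{\mu_1-1-\log\mu_1}\le\Lambda .
\]
Define the even trigonometric polynomial $G=1+\tr\{\bg(0)\bm P\}/(9pr)$, of degree at most $r$. It satisfies
\[
1\le G\le1+\frac1{9r\mu_1}\qquad\mbox{and}\qquad\|\bm P\|\le9pKr\,G .
\]
Where $\mu_1\ge1/4$ we have $\log G\le1/r$. Elsewhere $G\le(1/4+1/9)/\mu_1\le1/(e\mu_1)$, so $\log G\le\mu_1-1-\log\mu_1$. Hence $\av{\log G}\le\Lambda_1$.

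Write $G=|g|^2$ with $g$ stable of degree at most $r$. The maximum principle for $1/g$, and Proposition \ref{P5} with $w=1/G$, give
\begin{equation}\label{gb}
1\le|g(\zeta)|^2\le(r+1)e^{\Lambda_1+2\sqrt{r\Lambda_1}}\qquad(|\zeta|\le1).
\end{equation}
This proves the bound on $\max\|\bm P\|$.

Let $\nu=r/(r+1)$, $u(\zeta)=1/g(\nu\zeta)$ and $v=|u|^2$. Then $v\le1$ and $-\av{\log v}=\log g(0)^2=\av{\log G}$. For $|\beta|\le1$ we have $|1-\nu\beta|\ge\nu|1-\beta|$, because $1-\nu\beta=\nu(1-\beta)+(1-\nu)$ and $\operatorname{Re}(1-\beta)\ge0$. Applying this to each linear factor of $g$ gives $vG\le\nu^{-2r}\le e^2$. So $v\|\bm P\|\le Cr$.

Since $|1/g|\le1$ on the disc, the $j$th Taylor coefficient of $u$ has modulus at most $\nu^j$. Its Taylor polynomial $u_M$ therefore satisfies $|u-u_M|\le(r+1)e^{-M/(r+1)}$ on the circle. By (\ref{gb}), this is at most $|u|/2$ provided that
\[
\frac M{r+1}\ge\sqrt{r\Lambda_1}+\frac{\Lambda_1}2+\frac32\log(r+1)+\log2 .
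\]
The right side is at most $(\Lambda+4)\sqrt r$, so our $M$ suffices. Take $\psi=|u_M|^2$. \hfill$\Box$

\begin{proposition}\label{P7}
For $\theta,\theta'\in\Theta_r$ put $D_m^2=\sum_{|h|\le m}\|\bg(h)-\bg'(h)\|_F^2$. Then
\[
J(\theta,\theta')\le Cr^{5/2}e^{\sqrt{8\Lambda r}}D_m^2\quad\mbox{for }m\ge r+2M,
\qquad
J(\theta,\theta')\le Cr^3e^{4\sqrt{\Lambda r}}D_r^2 .
\]
\end{proposition}

\noindent{\bf Proof:} Put $\bm Q=\bm P'-\bm P$ and $\bm\Delta=\bm f-\bm f'=\bm f\bm Q\bm f'$. Since $\bm Q$ has degree at most $r$, Parseval's identity gives
\begin{equation}\label{JQ}
J=\av{\tr(\bm Q\bm\Delta)}\le D_r\max\|\bm Q\|_F .
\end{equation}
Take $v,\psi$ and $v',\psi'$ from Proposition \ref{P6}. At every frequency,
\begin{equation}\label{pos}
\tr(\bm Q\bm\Delta)=\|\bm f^{1/2}\bm Q\bm f'^{1/2}\|_F^2\ge\frac{\|\bm Q\|_F^2}{\|\bm P\|\,\|\bm P'\|}\ge\frac{vv'\|\bm Q\|_F^2}{Cr^2}.
\end{equation}

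Let $Y^2=\av{(vv')^2\|\bm Q\|_F^2}$. Multiply (\ref{pos}) by $\psi\psi'$ and integrate. As $\psi\psi'\bm Q$ has degree at most $r+2M\le m$, only the first $m$ lags of $\bm\Delta$ contribute, and
\[
Y^2\le Cr^2\av{\tr(\psi\psi'\bm Q\bm\Delta)}\le Cr^2\av{\|\psi\psi'\bm Q\|_F^2}^{1/2}D_m\le Cr^2\,Y D_m .
\]
Thus $Y\le Cr^2D_m$. Apply Proposition \ref{P5} to the entries of $e^{ir\omega}\bm Q$, with $k=2r$, $w=(vv')^2$ and $S=4\Lambda_1$. Since $\sqrt{8r\Lambda_1}\le\sqrt{8\Lambda r}+3$, we obtain
\[
\max\|\bm Q\|_F\le Cr^{1/2}e^{\sqrt{8\Lambda r}}\,Y .
\]
With (\ref{JQ}) and $D_r\le D_m$, this is the first inequality.

For the second, apply Proposition \ref{P5} with $w=vv'$ and $S=2\Lambda_1$, and integrate (\ref{pos}) directly. This gives $\max\|\bm Q\|_F^2\le Cr^3e^{4\sqrt{\Lambda r}}J$. Substituting in the square of (\ref{JQ}) completes the proof. \hfill$\Box$

\medskip
We now prove the theorem. Let $\theta$ be the true model. Each entry of $\widehat\bg(h)$ is unbiased. Up to an additive constant, it is a quadratic form in the stacked data with a symmetric matrix $\bm H$ satisfying $\|\bm H\|_F^2\le1/(n-|h|)\le2/n$. The stacked data have a covariance matrix $\bm W$ of norm at most $K+\|\bS_e\|$. So the variance of the entry is
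\[
2\tr\{(\bm H\bm W)^2\}\le4(K+\|\bS_e\|)^2/n .
\]
There are $(2m+1)p^2\le3mp^2$ entries, and therefore $\E R(\theta)\le\alpha R_n$.

For the pair $(\theta,\widetilde\theta)$ we have $D_m^2\le2R(\theta)+2R(\widetilde\theta)\le4R(\theta)+2/n$, so $\E D_m^2\le Cm/n$. The first choice of $m$ in the theorem satisfies $r+2M\le m\le Cr^{3/2}$. Propositions \ref{P1} and \ref{P7} now give the risk bound for both choices of $m$.

By Markov's inequality, $R(\theta)\le R_n$ with probability at least $1-\alpha$. This proves the claim about the level. Suppose that this event occurs and the test accepts. Then some $\theta'\in\Theta_r$ satisfying $H_0$ has $R(\theta')\le2R_n$, and the pair $(\theta,\theta')$ has $D_m^2\le6R_n$. By Propositions \ref{P1} and \ref{P7},
\[
F(\theta)\le J(\theta,\theta')\le Cr^4n^{-1}e^{\sqrt{8\Lambda r}},
\]
with $e^{4\sqrt{\Lambda r}}$ instead when $m=r$. For larger $F(\theta)$, the test must reject on that event. \hfill$\Box$

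\subsection{Proof of Theorem \ref{T3}}\label{A3}

Here $\bm z_t$ is observed, and we take $n\ge2r$. By (\ref{sig}) and Proposition \ref{P6}, $\|\bm A\|^2\le K\|\bm P\|\le e^{C\sqrt r}$ on the circle. So the entries of $\bB$ are bounded by $e^{C\sqrt r}$. Let $\mathcal G$ be the set of coefficient matrices $\bm\beta$ for the $\bm y$ equation whose entries obey this bound and are multiples of $1/n$. Let $\mathcal G_0$ consist of those satisfying $H_0$. Then $\log|\mathcal G|\le Cr(\sqrt r+\log n)$.

Let $\bm u_t$ be the innovation of $\bm y_t$ with respect to its own past. With sums over $r<t\le n$, put
\[
\RSS(\bm\beta)=\sum\|\bm y_t-\bm\beta\bm z^*_{t-1}\|^2,\qquad S_q=\sum\|\bm q_{y,t}\|^2,\qquad S_u=\sum\|\bm u_t\|^2 .
\]
We establish four inequalities, each holding with probability at least $1-\alpha/4$.

For fixed $\bm\beta$, the residual is $\bm q_{y,t}+\bm\pi_t$, where $\bm\pi_t$ depends only on the past. Since $\bS_{yy}\preceq K\bI$, successive conditioning gives
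\[
\E\exp[-\{\RSS(\bm\beta)-S_q\}/(2K)]\le1 .
\]
For $\bm\beta\in\mathcal G_0$ the same holds with $S_u$, by conditioning on the past of $\bm y$ alone. Put $t_1=2K\log(4|\mathcal G|/\alpha)$. Markov's inequality and a union bound give the first two inequalities,
\[
\min_{\mathcal G}\RSS\ge S_q-t_1\qquad\mbox{and}\qquad\min_{\mathcal G_0}\RSS\ge S_u-t_1 .
\]

Next, round the true coefficients toward zero to obtain $\bm\beta'\in\mathcal G$. Under $H_0$ it lies in $\mathcal G_0$. Since $\bG\preceq K\bI$, this choice has $\E\sum\|\bm\pi_t\|^2\le Kp^2$ and $\E(\sum\bm\pi_t^\top\bm q_{y,t})^2\le K^2p^2$. The third inequality is therefore $\RSS(\bm\beta')\le S_q+t_2$, for a constant $t_2\le C$.

Finally, let $\mu=\E\|\bm u_t-\bm q_{y,t}\|^2=\tr(\bm\Omega-\bS_{yy})$. By (\ref{sig}), $F\le Ke^\Lambda\mu$. The difference
\[
S_u-S_q=\sum(\bm u_t-\bm q_{y,t})^\top(\bm u_t+\bm q_{y,t})
\]
has mean $(n-r)\mu$. For centered jointly Gaussian vectors, $\Var(\bm a^\top\bm b)\le2\|\Cov(\bm b)\|\tr\Cov(\bm a)$. Both $\bm u_t$ and $\bm q_{y,t}$ are white, so the stacked vector of their sums has covariance matrix of norm at most $4K$. The variance of $S_u-S_q$ is thus at most $8K(n-r)\mu$. Chebyshev's inequality gives the fourth inequality,
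\[
S_u-S_q\ge(n-r)\mu/2-16K/\alpha .
\]

Reject when $\min_{\mathcal G_0}\RSS-\min_{\mathcal G}\RSS>t_1+t_2$. If all four inequalities hold, this test accepts under $H_0$, and it rejects when $(n-r)\mu/2>16K/\alpha+2(t_1+t_2)$. For $F\ge\eps$, the latter condition holds at $n=\lceil Cr^{3/2}\eps^{-1}\log(2+1/\eps)\rceil$ with $C$ large. \hfill$\Box$

\subsection{Proof of Theorem \ref{T4}}\label{A4}

We construct the alternatives, bound their causality measure, and then find the limit law of the Wald statistic. Choose $\lambda\in((1-\delta)^2\Lambda,\Lambda)$. Let $\theta_0$ be (\ref{pair}) with $\eta=0$, $s=r-1$, $\rho^2=1/s$ and $c$ from (\ref{cheb}). We regard it as a VAR($r$) with $\bB_r=\bm0$. By Proposition \ref{P4}(i), it satisfies (\ref{class}) strictly for large $r$. Below, $\bB$, $\bS$ and $\bG$ refer to $\theta_0$.

Let $\bm z^\eta_t$ be the latent process of $\theta_0$ plus an independent Gaussian white noise with covariance matrix $\eta\bm U$. Let $\vartheta(\eta)$ be the VAR($r$) model obtained from the Yule--Walker equations for $\bm z^\eta_t$. Its coefficient matrix is
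\[
\bB(\eta)=\bB\bG(\bG+\eta\,\bI_r\otimes\bm U)^{-1}.
\]
This model is stable and has the same autocovariances as $\bm z^\eta_t$ at lags $|h|\le r$ \citep{whittle}. It depends smoothly on $\eta$ and $\vartheta(0)=\theta_0$, so it belongs to $\Theta_r$ for small $\eta$. Any appended coordinates remain independent white noises. For large $n$, set
\[
\vartheta_n=\vartheta(\eta_n),\qquad\eta_n=\frac{\sigma^2}{r\sqrt n}.
\]

\medskip\noindent{\it The causality measure.}
The derivative of $\bB(\eta)$ at zero is $\dot\bB=-\bB(\bI_r\otimes\bm U)\bG^{-1}$. Put $\bm A_0=\bI$ and $\bm A_j=-\bB_j=(c_j/c_0)\bm U$ for $j\ge1$. Because $\theta_0$ has order $r-1$,
\[
(\bm A_0\ \ldots\ \bm A_{r-1})\,\bG=\Cov(\bm q_{t-1},\bm z^*_{t-1})=(\bS\ \ \bm0\ \ldots\ \bm0).
\]
This identifies the first block row of $\bG^{-1}$, and by symmetry its first block column. Hence
\[
\dot\bB_1=\sum_{j=0}^{r-1}\bm A_{j+1}\bm U\bm A_j^\top\bS^{-1}=\frac{\av{|c|^2\cos\omega}}{c_0^2}\,\bm U\bS^{-1}.
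\]
Since $(\bS^{-1})_{yx}=-\rho c_0$, we get $|\dot B_{1,yx}|=(\rho/c_0)|\av{|c|^2\cos\omega}|$. As $|c|^2\le2$ off the arc $|\omega|\le a$,
\[
\av{|c|^2\cos\omega}\ge\av{|c|^2}\cos a-4\ge\frac{\cos a}{s+1}\max|c|^2-4 .
\]
By Proposition \ref{P3}, $c_0^2\to e^\lambda$, and so $|\dot B_{1,yx}|\ge\exp\{(2-o(1))\sqrt{\lambda r}\}$ as $r\to\infty$.

In a bivariate model, $\Omega-\Sigma_{yy}$ is the conditional variance of $\sum_jB_{j,yx}x_{t-j}$ given the past of $y$. Conditioning also on $x_{t-2},x_{t-3},\ldots$ reduces it to $B_{1,yx}^2\Var(q_{x,t}\mid q_{y,t})$. By (\ref{sig}), therefore,
\[
e^{F(\vartheta(\eta))}-1\ge e^{-\Lambda}K^{-2}B_{1,yx}(\eta)^2 .
\]
It follows that
\[
\liminf_{n\to\infty}nF(\vartheta_n)\ge\frac{\sigma^4\,\dot B_{1,yx}^2}{r^2K^2e^{\Lambda}}\ge\exp\{4(1-\delta)\sqrt{\Lambda r}\}
\]
for large $r$.

\medskip\noindent{\it The limit law.}
Now fix such an $r\ge2$. Let $\mathbb P_n^0$, $\mathbb P_n^1$ and $\mathbb P_n^2$ be the laws of the data when the latent process is given by $\theta_0$, $\vartheta_n$ and $\bm z^{\eta_n}_t$, respectively. Proposition \ref{P2} gives $\TV(\mathbb P_n^0,\mathbb P_n^2)\le1/r$.

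The three spectral densities differ uniformly by $O(n^{-1/2})$. By Proposition \ref{P2}, the divergence of $\mathbb P_n^1$ from $\mathbb P_n^0$ is bounded, so $\mathbb P_n^1$ is contiguous to $\mathbb P_n^0$. Thus $\widehat{\bm M}$ has the same limit $\bm M$ under both.

Let $\widehat{\bm s}$ collect the entries of $\widehat\bg(0),\ldots,\widehat\bg(r)$. A linear combination of the entries of $\sqrt n(\widehat{\bm s}-\E\widehat{\bm s})$ is a centered Gaussian quadratic form whose matrix $\bm H$ has norm $O(n^{-1/2})$. Its cumulant of order $j\ge2$ is $2^{j-1}(j-1)!\,\tr\{(\bm H\bm W)^j\}$, where $\bm W$ is the covariance matrix of the stacked data. For $j\ge3$ this tends to zero. For $j=2$ it converges under $\mathbb P_n^0$ by Bartlett's formula. It has the same limit under the other two laws, since $\bm W$ changes by $O(n^{-1/2})$ in norm. So $\sqrt n(\widehat{\bm s}-\E\widehat{\bm s})$ has the same normal limit in all three cases.

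The mean of $\widehat{\bm s}$ is the same under $\mathbb P_n^1$ and $\mathbb P_n^2$. It differs from the null mean by $\eta_n\bm U$ at lag zero. The sample matrices in (\ref{Bhat}), after the noise correction, differ from those formed from $\widehat{\bm s}$ by $O_p(n^{-1})$, owing to centering and end effects. By the delta method there are $\bm\mu$ and $\bm\Xi$ such that
\[
\sqrt n\,\widehat{\bm b}\stackrel{\mathcal D}{\longrightarrow}\mathcal N(\bm0,\bm\Xi)\ \mbox{ under }\mathbb P_n^0,\qquad
\sqrt n\,\widehat{\bm b}\stackrel{\mathcal D}{\longrightarrow}\mathcal N(\bm\mu,\bm\Xi)\ \mbox{ under }\mathbb P_n^1\mbox{ and }\mathbb P_n^2 .
\]

Total variation does not increase when a statistic is taken, and it is lower semicontinuous under weak convergence. Comparing $\mathbb P_n^0$ with $\mathbb P_n^2$, we find that the two normal laws are within $1/r<1$ of each other. In particular, both have densities on the range of $\bm\Xi$. The polynomial $\bm b\mapsto\bm b^\top\bm M\bm b-\chi$ is nonzero at the origin, so its zero set has probability zero under both laws. The rejection probabilities under $\mathbb P_n^0$ and $\mathbb P_n^1$ therefore converge to the probabilities of $\{\bm b^\top\bm M\bm b>\chi\}$ under these two laws, which differ by at most $1/r$. \hfill$\Box$

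\begin{thebibliography}{99}

\bibitem[Anderson et al.(2019)]{anderson}
Anderson, B. D. O., Deistler, M. and Dufour, J.-M. (2019). On the sensitivity of Granger causality to errors-in-variables, linear transformations and subsampling. \emph{Journal of Time Series Analysis} {\bf40}, 102--123.

\bibitem[Babayan and Ginovyan(2023)]{babayan}
Babayan, N. M. and Ginovyan, M. S. (2023). Asymptotic behavior of the prediction error for stationary sequences. \emph{Probability Surveys} {\bf20}, 664--721.

\bibitem[Bakshi et al.(2023)]{bakshi}
Bakshi, A., Liu, A., Moitra, A. and Yau, M. (2023). A new approach to learning linear dynamical systems. arXiv:2301.09519.

\bibitem[Barnett and Seth(2011)]{barnett}
Barnett, L. and Seth, A. K. (2011). Behaviour of Granger causality under filtering: theoretical invariance and practical application. \emph{Journal of Neuroscience Methods} {\bf201}, 404--419.

\bibitem[Cadzow(1982)]{cadzow}
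Cadzow, J. A. (1982). Spectral estimation: an overdetermined rational model equation approach. \emph{Proceedings of the IEEE} {\bf70}, 907--939.

\bibitem[Cybenko(1980)]{cybenko}
Cybenko, G. (1980). The numerical stability of the Levinson--Durbin algorithm for Toeplitz systems of equations. \emph{SIAM Journal on Scientific and Statistical Computing} {\bf1}, 303--319.

\bibitem[Dalle and De Castro(2021)]{dalle}
Dalle, G. and De Castro, Y. (2021). Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.

\bibitem[Geweke(1982)]{geweke}
Geweke, J. (1982). Measurement of linear dependence and feedback between multiple time series. \emph{Journal of the American Statistical Association} {\bf77}, 304--313.

\bibitem[Granger(1969)]{granger}
Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. \emph{Econometrica} {\bf37}, 424--438.

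\bibitem[Lyu et al.(2020)]{lyu}
Lyu, X., Kang, J. and Li, L. (2020). Statistical inference for high-dimensional vector autoregression with measurement error. arXiv:2009.08011.

\bibitem[Nalatore et al.(2007)]{nalatore}
Nalatore, H., Ding, M. and Rangarajan, G. (2007). Mitigating the effects of measurement noise on Granger causality. \emph{Physical Review E} {\bf75}, 031123.

\bibitem[Newbold(1978)]{newbold}
Newbold, P. (1978). Feedback induced by measurement errors. \emph{International Economic Review} {\bf19}, 787--791.

\bibitem[Pagano(1974)]{pagano}
Pagano, M. (1974). Estimation of models of autoregressive signal plus white noise. \emph{Annals of Statistics} {\bf2}, 99--108.

\bibitem[Patriota et al.(2009)]{patriota}
Patriota, A. G., Sato, J. R. and Blas Achic, B. G. (2009). Vector autoregressive models with measurement errors for testing Granger causality. arXiv preprint, November 2009.

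\bibitem[Simon(2005)]{simon}
Simon, B. (2005). \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}. American Mathematical Society, Providence.

\bibitem[Tsiamis and Pappas(2021)]{tsiamis}
Tsiamis, A. and Pappas, G. J. (2021). Linear systems can be hard to learn. arXiv:2104.01120.

\bibitem[Whittle(1963)]{whittle}
Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. \emph{Biometrika} {\bf50}, 129--134.

\end{thebibliography}

\end{document}
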